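# INTEGRATED SQUARE OF A DENSITY: MINIMAX ESTIMATION AND INFERENCE WHEN THE EFFICIENCY BOUND VANISHES

Claude

*Autonomous unpublished manuscript*

The efficiency bound for the integrated square of a density is zero exactly when the density is uniform on some set. We determine how well the functional can be estimated at and near such densities. We consider bounded densities supported in $[0,1]$ that lie in a known Sobolev ball of order $s<1/2$ and radius $R>1$, with the seminorm of $1_{[0,1]}$ as unit. If $s\le 1/4$, knowing that the density is uniform does not improve the minimax rate. If $1/4<s<1/2$, the minimax root mean squared error over uniform densities is asymptotic to $\frac12(R^2-1)\{(4s-1)\log n/n\}^{2s}$. No U-statistic of fixed order reaches this rate. We construct an estimator that attains the constant and a confidence interval of asymptotically minimal length. We also find the minimax rate when the efficiency bound is only known to be small. The same arguments show that the volume of a subset of the unit cube with bounded perimeter, and with volume at least $1/2$, has minimax rate $n^{-2/(d+2)}$ in dimension $d\ge2$.

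## 1 Introduction

### 1.1 Problem and results overview

Let $X_1,\dots,X_n$ be i.i.d. with a bounded density $f$ on the line, and let $\theta=\int f^2$. Since Bickel and Ritov (1988), the estimation of $\theta$ has been organized around the smoothness threshold $s=1/4$. Below it, the best rate is $\rho_n=n^{-4s/(4s+1)}$. Above it, the estimators of Laurent (1996) and Giné and Nickl (2008) converge at rate $n^{-1/2}$, and their asymptotic variance is the efficiency bound $4\sigma_L^2$, where

$$\sigma_L^2=\int f^3-\theta^2=\int f\,(f-\theta)^2 .$$

Robins, Li, Tchetgen Tchetgen, and van der Vaart (2016) and Delatte (2025) extended the asymptotic normality of these two estimators to the non-regular side of the threshold.

There is a second way for the regular theory to break down. We have $\sigma_L=0$ if and only if $f=1_A/|A|$ for some set $A$, in which case $\theta=1/|A|$. The low-regularity assumptions of Delatte (2025) allow such densities for every $s<1/2$, and the set $A$ may have infinitely many components. For $1/4<s<1/2$, the normal limit in Corollary 2.4 of that paper is then a point mass at zero. This raises two questions. What replaces the efficiency bound when it vanishes? Is the kernel estimator still the right procedure?

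Our first contribution is the minimax rate over bounded densities on $[0,1]$ that lie in a Sobolev ball and satisfy $\sigma_L\le\sigma$. For $s\le1/4$, the rate is $\rho_n$ even when $\sigma=0$. For $1/4<s<1/2$, it is

$$\min\Big\{\sigma^2+\Big(\frac{\log n}{n}\Big)^{2s},\ \frac{\sigma}{\sqrt n}+\rho_n\Big\}.$$

The kernel estimator attains the second expression. On uniform densities no second-order U-statistic has a better rate, and no U-statistic of fixed order attains the first expression.

Our second contribution is the exact asymptotic risk for $\sigma=0$ and $1/4<s<1/2$, together with the length of the shortest honest confidence interval. To first order, the error is due entirely to holes in $A$ that the sample cannot reveal. The Sobolev constraint allows about $n^{1-2s}$ holes of length of order $\log n/n$. When $A$ nearly fills $[0,1]$, they can be hidden among the ordinary gaps of the sample up to the length $(4s-1)\log n/n$. An isoperimetric argument shows that no other configuration hides more volume.

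The lower bounds of Bickel and Ritov (1988) and Birgé and Massart (1995) use small oscillations of the density, so they do not apply when $\sigma=0$. The closest results for uniform densities concern the volume of a support; see Korostelev and Tsybakov (1993), Gayraud (1997), Baldin and Reiß (2016), and Arias-Castro, Pateiro-López, and Rodríguez-Casal (2019). These works assume convexity or a regular boundary, which rules out small holes. We know of no earlier minimax result under a Sobolev or perimeter constraint alone.

Several ideas come from elsewhere. Batu and Canonne (2017) use the discrete form of the identity $\sigma_L=0$ to test uniformity on an unknown support. Cai and Low (2005) show that quadratic estimators can have suboptimal rates over sparse classes in the Gaussian sequence model. The factor $4s-1$ is a detection boundary for sparse mixtures, of the kind found by Ingster (1997) and Donoho and Jin (2004). Our bound for U-statistics uses the low-degree likelihood ratio, as surveyed by Kunisky, Wein, and Bandeira (2022).

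The remainder of the Introduction states the hypotheses and two elementary bounds. Section 2 treats rates, and Section 3 treats the exact constant and inference. The longer proofs are in the Supplementary Material that follows the references.

### 1.2 Estimator and hypotheses

Fix $0<s<1/2$ and write $\alpha=2s$. Let $\omega_f(t)=\int(f(x+t)-f(x))^2dx$, and define

$$\Lambda_0(t)=\frac{\alpha(1-\alpha)}{2}|t|^{-1-\alpha},\qquad [f]_s^2=\frac12\int\omega_f(t)\Lambda_0(t)\,dt .$$

This is the usual Sobolev seminorm: $[f]_s^2$ is a constant multiple of $\int|u|^{2s}|Ff(u)|^2du$, where $F$ is the Fourier transform. For a set $E$ of finite measure,

$$\operatorname{Per}(E)=[1_E]_s^2=\int_E\int_{E^c}\Lambda_0(x-y)\,dy\,dx$$

is the fractional perimeter of Caffarelli, Roquejoffre, and Savin (2010). With our normalization, an interval of length $x$ has perimeter $x^{1-\alpha}$. Fix $R>1$ and $B>1$, and let $\sigma\in[0,1]$.

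**Assumption F($\sigma$).** *The density $f$ satisfies:*

1. *$f$ vanishes outside $[0,1]$ and $f\le B$;*
2. *$[f]_s\le R$;*
3. *$\sigma_L\le\sigma$.*

We denote this class by $\mathcal F(\sigma)$, and its minimax risk by

$$\mathcal R_n(\sigma)=\inf_T\sup_{f\in\mathcal F(\sigma)}\big(\mathbb E_f(T-\theta)^2\big)^{1/2}.$$

Every member has $1\le\theta\le B$. The members of $\mathcal F(0)$ have the form $\theta1_A$, with $\theta^2\operatorname{Per}(A)\le R^2$.

The kernel estimator of Giné and Nickl (2008) is

$$U_n=\binom n2^{-1}\sum_{i<j}K_{h_n}(X_i-X_j).$$

We take $K_h=h^{-d}1_{[-h/2,h/2]^d}$. The dimension is $d=1$ except in Lemmas 1.2 and 2.1 and Proposition 2.3, where it is arbitrary and constants may depend on it. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(s,R,B)$, and $n$ is large. For a random variable, $\|\cdot\|_2$ is the $L^2(\mathbb P_f)$ norm.

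### 1.3 Two preliminary bounds

**Lemma 1.1.** *Partition the line into intervals $I$ of length $w$, and let $\bar f$ be the average of $f$ on each of them. Then $\int(f-\bar f)^2\le Cw^\alpha[f]_s^2$. In particular,*

$$\sum_I|I\cap A|\,|I\setminus A|\le Cw^{1+\alpha}\operatorname{Per}(A).$$

*Proof.* We have $\int_I(f-\bar f)^2=(2w)^{-1}\iint_{I^2}(f(x)-f(y))^2dx\,dy$, and $1\le Cw^{1+\alpha}\Lambda_0(x-y)$ on $I^2$. Sum over $I$. The second claim is the case $f=1_A$. □

**Lemma 1.2.** *Let $0<\alpha\le1$. Let $f\le B$ be a density on $\mathbb R^d$ such that $\int K_h\omega_f\le C_1h^\alpha$ for all $h>0$. If $h_n=n^{-2/(2\alpha+d)}$, then*

$$\|U_n-\theta\|_2\le C(\sigma_Ln^{-1/2}+h_n^\alpha),$$

*where $C$ depends only on $B$ and $C_1$.*

*Proof.* Write $h=h_n$. The bias is $-\frac12\int K_h\omega_f$. Jensen's inequality gives $\int(K_h*f-f)^2\le C_1h^\alpha$, so that $\operatorname{Var}\big((K_h*f)(X_1)\big)\le2\sigma_L^2+2BC_1h^\alpha$. By the Hoeffding decomposition,

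$$\operatorname{Var}U_n\le\frac8n(\sigma_L^2+BC_1h^\alpha)+\frac{4B}{n^2h^d}.$$

Finally, $n^{-2}h^{-d}=h^{2\alpha}$ and $n^{-1}\le h^\alpha$. □

The hypothesis holds on $\mathcal F(\sigma)$ because $K_h\le Ch^\alpha\Lambda_0$. From now on, $U_n$ uses this bandwidth.

## 2 Minimax rates when the efficiency bound is small

### 2.1 Randomly perforated supports

We use the following standard inequality. Let $P_0$ be the law of the sample under a density with parameter $\theta_0$. Let $\bar P$ be a mixture of such laws, all with parameter $\theta_1$. If all these densities belong to $\mathcal F(\sigma)$, then

$$\mathcal R_n(\sigma)\ge\frac{|\theta_1-\theta_0|}{2}\Big(1-\tfrac12\sqrt{\chi^2(\bar P,P_0)}\Big).\tag{2.1}$$

Indeed, $\mathbb E_{P_0}|T-\theta_0|+\mathbb E_{\bar P}|T-\theta_1|\ge|\theta_1-\theta_0|\int\min(dP_0,d\bar P)$ for every $T$.

Divide $[0,1]^d$ into $m$ congruent cubes. Remove a uniformly chosen collection $S$ of $M$ of them, with $\delta=M/m\le1/2$, and let $f_S$ be uniform on the remaining set $A_S$. Let $\bar P$ be the resulting mixture, and let $P_0$ correspond to the uniform density on $[0,1]^d$. Then $\theta_0=1$ and $\theta_1=1/(1-\delta)$. Put $\lambda=n/\{m(1-\delta)^2\}$.

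**Lemma 2.1.**

1. *We have $\log(1+\chi^2(\bar P,P_0))\le m\delta^2(e^\lambda-1-\lambda)$.*
2. *If $m\delta^2\le1$, every U-statistic $T$ of order at most $r$ that is square-integrable under $P_0$ satisfies*
$$|\mathbb E_{\bar P}T-\mathbb E_{P_0}T|^2\le C_r\,m\delta^2(1+\lambda)^r\operatorname{Var}_{P_0}T .$$

The proof is in Section A.1. To apply it with $d=1$, fix $0<b<R^2-1$ and take $M=\lfloor bm^{1-\alpha}\rfloor$. The triangle inequality for differences of indicators gives $\operatorname{Per}(A_S)\le1+Mm^{\alpha-1}\le1+b$. Hence, as $m\to\infty$,

$$f_S\in\mathcal F(0)\ \text{eventually},\qquad \delta\le bm^{-\alpha},\qquad \theta_1-\theta_0\sim bm^{-\alpha}.\tag{2.2}$$

For $s>1/4$, define

$$\varepsilon_n=\Big(\frac{(4s-1)\log n}{n}\Big)^{2s}.$$

**Lemma 2.2.** *If $s\le1/4$, then $\mathcal R_n(0)\ge c\rho_n$. If $1/4<s<1/2$, then $\liminf_n\mathcal R_n(0)/\varepsilon_n\ge(R^2-1)/2$.*

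*Proof.* For $s\le1/4$, take $m=\lceil C_0n^{2/(2\alpha+1)}\rceil$ with $C_0\ge4$. Then $m\ge4n$ and $\lambda\le1$, so

$$\log(1+\chi^2)\le m\delta^2\lambda^2\le16b^2n^2m^{-1-2\alpha}\le16b^2/C_0 .$$

Choose $C_0$ large and apply (2.1) and (2.2).

For $s>1/4$, take $m=\lceil n/(\beta\log n)\rceil$ with $0<\beta<2\alpha-1$. Then $\lambda\sim\beta\log n$ and

$$\log(1+\chi^2)\le b^2m^{1-2\alpha}n^{\beta+o(1)}\to0.\tag{2.3}$$

Thus $\mathcal R_n(0)\ge(1+o(1))\frac b2(\beta\log n/n)^\alpha$. Let $b\uparrow R^2-1$ and $\beta\uparrow2\alpha-1$. □

### 2.2 The minimax rate and the limits of U-statistics

**Proposition 2.1.** *The following hold uniformly in $\sigma\in[0,1]$.*

1. *If $0<s\le1/4$, then $\mathcal R_n(\sigma)\asymp\rho_n$.*
2. *If $1/4<s<1/2$, then*
$$\mathcal R_n(\sigma)\asymp\min\Big\{\sigma^2+\Big(\frac{\log n}{n}\Big)^{2s},\ \frac{\sigma}{\sqrt n}+\rho_n\Big\}.$$

The proof is in Section A.2. The second case contains four regimes.

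| Range of $\sigma$ | Minimax rate |
|---|---|
| $\sqrt n\,\rho_n\le\sigma\le1$ | $\sigma/\sqrt n$ |
| $\sqrt{\rho_n}\le\sigma\le\sqrt n\,\rho_n$ | $\rho_n$ |
| $(\log n/n)^s\le\sigma\le\sqrt{\rho_n}$ | $\sigma^2$ |
| $0\le\sigma\le(\log n/n)^s$ | $(\log n/n)^{2s}$ |

The efficiency bound describes only the first regime. The estimator $U_n$ is rate optimal in the first two. In the last two, the rate is attained by the reciprocal of an estimated support size.

The next result shows that changing the kernel or the bandwidth cannot close the gap.

**Proposition 2.2.** *Let $1/4<s<1/2$ and $r\ge2$. Every U-statistic $T_n$ of order at most $r$, with an arbitrary non-random $n$-dependent kernel, satisfies*

$$\sup_{f\in\mathcal F(0)}\|T_n-\theta\|_2\ge c_r\,n^{-2sr/(r+4s-1)},$$

*where $c_r>0$ depends only on $(r,s,R,B)$.*

*Proof.* Let $e$ be the left-hand side, which we may assume finite. Use (2.2) with $m=\lceil n^{r/(r+2\alpha-1)}\rceil\le n$. Then $m\delta^2\to0$ and

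$$m\delta^2(1+\lambda)^r\le C_rn^rm^{1-2\alpha-r}\le C_r.$$

By Lemma 2.1, $|\mathbb E_{\bar P}T_n-\mathbb E_{P_0}T_n|\le C_re$. The two expectations are within $e$ of $\theta_1$ and $\theta_0$, respectively. Hence $\theta_1-\theta_0\le(2+C_r)e$. □

For $r=2$ the bound is of order $\rho_n$, which $U_n$ attains. For every fixed $r$, it exceeds the minimax rate by a power of $n$.

In higher dimension, the kernel estimator is rate optimal for the volume over the whole range of smoothness that we consider.

**Proposition 2.3.** *Let $d\ge2$, $0<s\le1/2$ and $R\ge4d$. Suppose the sample is uniform on an unknown set $A\subset[0,1]^d$ with $|A|\ge1/2$ and*

$$|A\triangle(A+t)|\le R|t|^{2s}\quad\text{for all }t\in\mathbb R^d.$$

*The minimax root mean squared error for $|A|$ is of order $n^{-4s/(4s+d)}$, and $1/\max(U_n,1)$ attains this order. If the displayed condition is replaced by the requirement that the classical perimeter of $A$ be at most $R$, the same holds with the rate $n^{-2/(d+2)}$.*

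The proof is in Section A.3.

**Remark 2.1.** A bound on the perimeter therefore does not allow root-$n$ estimation of a volume when $d\ge3$. For convex sets, the rate is faster than root-$n$ in every dimension (Baldin and Reiß, 2016).

## 3 Exact risk and inference on uniform densities

Throughout this section, $1/4<s<1/2$ and $f=\theta1_A\in\mathcal F(0)$.

### 3.1 A corrected scan estimator

An estimator that matches Lemma 2.2 has to deal with two difficulties. Thin slivers of $A$ cost little perimeter and can place a few observations inside a hole, so we look for nearly empty cells instead of gaps. Also, at the critical length, most apparent holes may be accidents of sampling. We therefore correct for their expected volume.

Fix $\gamma\in(0,1/4]$ and an integer $k\ge5$. Set

$$\kappa=1-\gamma+\gamma\log\gamma,\qquad \mu=\frac{(4s-1)\log n}{k\kappa},\qquad \ell=\frac\mu n,\qquad L=k^2,\qquad H=(1+\gamma)k\ell .$$

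For $i\in\mathbb Z$, let $N_i$ be the number of observations in $I_i=[i\ell,(i+1)\ell)$, and let $Z_i=1\{N_i\le\gamma\mu\}$. The window $W_j=I_j\cup\dots\cup I_{j+L-1}$ contains $S_j=Z_j+\dots+Z_{j+L-1}$ nearly empty cells. Define

$$G(x)=\min\{x,\ (1+1/\gamma)(x-k)_+\},\qquad V_n=\frac\ell L\sum_{j\in\mathbb Z}\big(L-G(S_j)\big).$$

The function $G$ is non-decreasing and $(2/\gamma)$-Lipschitz. It vanishes on $[0,k]$ and equals $x$ for $x\ge(1+\gamma)k$. Only windows that meet $[0,1]$ contribute to $V_n$.

For the correction, let

$$q(x)=\mathbb P(\operatorname{Poisson}(x)\le\gamma\mu),\qquad p(\vartheta)=L^{-1}\,\mathbb E\,G\big(\operatorname{Binomial}(L,q(\vartheta\mu))\big).$$

Using the kernel estimator as a pilot, we put

$$\hat v_n=\frac{V_n}{1-p(\max(U_n,1))},\qquad \hat\theta_n^-=\frac1{\max(\hat v_n,1/B)}.$$

The volume of the holes that this procedure overlooks is

$$D=\frac\ell L\sum_j\big(x_j-G(x_j)\big)\ge0,\qquad x_j=|W_j\setminus A|/\ell .$$

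In the next two lemmas, $C$ does not depend on $(\gamma,k)$. The $o(\cdot)$ terms are uniform over $\mathcal F(0)$ for fixed $(\gamma,k)$.

**Lemma 3.1.** $D\le H^\alpha\big(\operatorname{Per}(A)-|A|^{1-\alpha}+Ck^{\alpha-1}+o(1)\big)$.

**Lemma 3.2.** $\|\hat v_n-|A|-D\|_2\le C\gamma^{-2}\ell^\alpha+o(\ell^\alpha)$.

The first lemma is deterministic and is proved in Section B. The second is proved in Section A.4.

### 3.2 The exact constant and the shortest intervals

**Proposition 3.1.** *Let $1/4<s<1/2$, $R>1$ and $B>1$. Then*

$$\mathcal R_n(0)\sim\frac{R^2-1}{2}\Big(\frac{(4s-1)\log n}{n}\Big)^{2s}.$$

*For suitable sequences $\gamma_n\to0$ and $k_n\to\infty$, the estimator $\hat\theta_n^-+\frac12(R^2-1)\varepsilon_n$ attains this risk.*

*Proof.* Lemma 2.2 gives the lower bound. For the upper bound, write $v=|A|=1/\theta$. The map $x\mapsto1/\max(x,1/B)$ is $B^2$-Lipschitz, so Lemma 3.2 gives

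$$\|\hat\theta_n^--1/(v+D)\|_2\le C\gamma^{-2}\ell^\alpha+o(\ell^\alpha).$$

Moreover, $\theta^2(\operatorname{Per}(A)-v^{1-\alpha})=[f]_s^2-\theta^{1+\alpha}\le R^2-1$. By Lemma 3.1,

$$0\le\theta-\frac1{v+D}\le\theta^2D\le H^\alpha\big(R^2-1+Ck^{\alpha-1}+o(1)\big).$$

We have $\ell^\alpha=(k\kappa)^{-\alpha}\varepsilon_n$ and $H^\alpha=((1+\gamma)/\kappa)^\alpha\varepsilon_n$, and $\kappa\to1$ as $\gamma\to0$. Define

$$\eta_n=\varepsilon_n^{-1}\sup_{f\in\mathcal F(0)}\Big\|\operatorname{dist}\big(\theta-\hat\theta_n^-,\ [0,(R^2-1)\varepsilon_n]\big)\Big\|_2 .$$

The preceding bounds show that $\limsup_n\eta_n$ is arbitrarily small if we first take $\gamma$ small and then $k$ large. A diagonal argument gives sequences $(\gamma_n,k_n)$ along which $\eta_n\to0$. The shifted estimator then has risk at most $(\frac12(R^2-1)+\eta_n)\varepsilon_n$. □

**Corollary 3.2.** *Assume the conditions of Proposition 3.1, and take $(\gamma_n,k_n)$ and $\eta_n\to0$ from its proof.*

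1. *The interval*
$$\big[\hat\theta_n^--\sqrt{\eta_n}\,\varepsilon_n,\ \ \hat\theta_n^-+(R^2-1+\sqrt{\eta_n})\,\varepsilon_n\big]$$
*covers $\theta$ with probability tending to one, uniformly over $\mathcal F(0)$.*

2. *Let $J_n$ be any interval with $\liminf_n\inf_{f\in\mathcal F(0)}\mathbb P_f(\theta\in J_n)\ge1-\zeta$, where $\zeta<1/2$. For every $a<R^2-1$,*
$$\liminf_nP_0(|J_n|\ge a\varepsilon_n)\ge1-2\zeta .$$

*Proof.* The first claim is Markov's inequality. For the second, choose $b$ and $\beta$ in the proof of Lemma 2.2 so that $\theta_1-\theta_0\ge a\varepsilon_n$ eventually. By (2.3), $\bar P$ and $P_0$ are at total variation distance $o(1)$. Under $P_0$, the interval therefore contains both $\theta_0$ and $\theta_1$ with probability at least $1-2\zeta-o(1)$. □

**Remark 3.1.** The shortest honest fixed-length interval thus has length asymptotic to $(R^2-1)\varepsilon_n$ at every confidence level above $1/2$. No normal quantile enters its first-order length.

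**Remark 3.2.** Proposition 3.1 gives the same constant for estimating the volume $|A|$ over $\mathcal F(0)$. Indeed, $x\mapsto1/\max(x,1)$ is 1-Lipschitz, and the two volumes in Lemma 2.2 differ by $\delta\sim\theta_1-\theta_0$.

**Remark 3.3.** Our procedures use the parameters of the class, and we make no claim about adaptation to them. The sequences $(\gamma_n,k_n)$ come from a diagonal argument, so the results of this section are asymptotic benchmarks and not finite-sample tuning rules. We do not determine the constant when $s\le1/4$ or $\sigma>0$.

# Supplementary Material

Section A contains the statistical proofs. Section B contains the geometric argument behind Lemma 3.1.

## A Proofs

### A.1 Proof of the bounds for perforated supports

*Proof of Lemma 2.1.* The likelihood ratio is $\mathcal L=\mathbb E_S\prod_if_S(X_i)$. Let $S'$ be an independent copy of $S$. The number $\xi$ of cubes common to $S$ and $S'$ is hypergeometric with mean $m\delta^2$, and

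$$\Delta:=\int_{[0,1]^d}(f_S-1)(f_{S'}-1)=\frac{1-2\delta+\xi/m}{(1-\delta)^2}-1=\frac\lambda n(\xi-\mathbb E\xi).$$

1. Since $\Delta\ge-1$,
$$1+\chi^2=\mathbb E(1+\Delta)^n\le\mathbb Ee^{\lambda(\xi-\mathbb E\xi)}.$$
By Theorem 4 of Hoeffding (1963), the expectation of a continuous convex function of $\xi$ is at most its expectation under $\operatorname{Binomial}(M,\delta)$. Hence $\mathbb Ee^{\lambda\xi}\le\exp\{m\delta^2(e^\lambda-1)\}$, which proves the claim.

2. Under $P_0$, the component of order $t$ in the Hoeffding decomposition of $\mathcal L$ is $\sum_{|J|=t}\mathbb E_S\prod_{i\in J}(f_S(X_i)-1)$. Its squared norm is
$$\binom nt\mathbb E\Delta^t\le\lambda^t\,\mathbb E|\xi-\mathbb E\xi|^t.$$
The $i$th factorial moment of $\xi$ is at most $(m\delta^2)^i$. Since $m\delta^2\le1$, it follows that $\mathbb E|\xi-\mathbb E\xi|^t\le C_tm\delta^2$. The variable $T-\mathbb E_{P_0}T$ is orthogonal to all components except those of orders $1,\dots,r$. Apply the Cauchy–Schwarz inequality to $\mathbb E_{P_0}[\mathcal L\,(T-\mathbb E_{P_0}T)]$. □

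### A.2 Proof of the minimax rates

*Proof of Proposition 2.1.* Lemma 1.2 gives $\mathcal R_n(\sigma)\le C(\sigma/\sqrt n+\rho_n)$. Together with Lemma 2.2, this proves part 1. Assume now that $s>1/4$.

*The other upper bound.* We use a plug-in support estimator in the spirit of Cuevas and Fraiman (1997). Divide $[0,1]$ into $\lfloor n/(C_0\log n)\rfloor$ cells of equal length $w$. Let $\hat f$ be the histogram, let $\bar f$ be its expectation, and put $\check v=|\{\hat f>1/2\}|$. If $C_0$ is large, Bernstein's inequality shows that $\sup|\hat f-\bar f|\le1/4$ with probability at least $1-2n^{-2}$. We work on this event.

Let $\Psi(u)=2u/\theta-u^2/\theta^2$ and $\psi(u)=u(u-\theta)^2$. Where $\hat f>1/2$, we have $\bar f\ge1/4$, so

$$0\le1-\Psi(\bar f)=(1-\bar f/\theta)^2\le4\psi(\bar f).$$

Elsewhere, $\bar f\le3/4$ and $\theta-\bar f\ge1/4$, so $0\le\Psi(\bar f)\le2\bar f\le32\psi(\bar f)$. Thus $|\check v-\int\Psi(\bar f)|\le32\int\psi(\bar f)$. Next,

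$$\int\Psi(\bar f)=\frac1\theta+\frac1{\theta^2}\int(f-\bar f)^2,\qquad \int\psi(\bar f)\le\sigma_L^2+3B\int(f-\bar f)^2 .$$

The inequality follows by expanding $\psi(f)$ around $\bar f$: the linear term integrates to zero on each cell, and $|\psi''|\le6B$ on $[0,B]$. By Lemma 1.1, $|\check v-1/\theta|\le C(\sigma^2+w^\alpha)$. The bounded estimator $1/\max(\check v,1/B)$ therefore has risk at most $C\{\sigma^2+(\log n/n)^{2s}\}$.

*Lower bounds.* Let $\varphi=1_{[0,1/2)}-1_{[1/2,1)}$. For an integer $m$ and signs $\epsilon_0,\dots,\epsilon_{m-1}$, put

$$g_\epsilon(x)=\sum_j\epsilon_j\varphi(mx-j),\qquad f_{a,\epsilon}=1_{[0,1]}+ag_\epsilon .$$

For $0\le a\le1$, this is a density with $\theta=1+a^2$ and $\sigma_L^2\le\int f_{a,\epsilon}(f_{a,\epsilon}-1)^2=a^2$. Since $\omega_{g_\epsilon}(t)\le C\min(1,m|t|)$, we have $[f_{a,\epsilon}]_s\le1+Cam^s$. Hence $f_{a,\epsilon}\in\mathcal F(\sigma)$ whenever $a\le c\min(\sigma,m^{-s})$, for a small $c$.

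First take $m=\lceil n^{2/(4s+1)}\rceil$, $a=c\min(\sigma,m^{-s})$ and independent uniform signs. This is the classical mixture, and

$$1+\chi^2\le\cosh(na^2/m)^m\le\exp\{n^2a^4/(2m)\}\le e^{c^4/2}.$$

By (2.1), $\mathcal R_n(\sigma)\ge c\min(\sigma^2,\rho_n)$. Combined with Lemma 2.2, this settles the case $\sigma^2\le\rho_n$.

If $\sigma^2>\rho_n$, then $\sigma>n^{-1/2}$. Take $m=1$, fix the sign, and compare $a=c\sigma$ with $a'=c(\sigma-n^{-1/2})$. The two parameters differ by at least $c^2\sigma/\sqrt n$. The $\chi^2$ divergence between the laws of the samples is at most $e^{2c^2}-1$. Thus $\mathcal R_n(\sigma)\ge c\sigma/\sqrt n$, and the previous bound gives $\mathcal R_n(\sigma)\ge c\rho_n$. □

### A.3 Proof of the rates in higher dimension

*Proof of Proposition 2.3.* The uniform density on $A$ satisfies $f\le2$, $\sigma_L=0$ and $\omega_f(t)\le4R|t|^{2s}$. Lemma 1.2 gives the upper bound. It also covers the classical perimeter class, whose members satisfy $|A\triangle(A+t)|\le R|t|$.

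For the lower bound, use cubes of side $h$, where $1/h=\lceil C_0n^{2/(4s+d)}\rceil$ and $C_0\ge4$. Take $M=\lfloor h^{2s-d}\rfloor$, so that $\delta\sim h^{2s}$. A cube $I$ of side $h$ satisfies

$$|I\triangle(I+t)|\le2h^d\min(1,\sqrt d\,|t|/h)\le2\sqrt d\,h^{d-2s}|t|^{2s}.$$

Adding the contributions of the unit cube and of the holes gives $|A_S\triangle(A_S+t)|\le4\sqrt d\,|t|^{2s}$. When $s=1/2$, the classical perimeter of $A_S$ is at most $2d(1+Mh^{d-1})\le4d$. So $A_S$ belongs to the relevant class.

Since $4s\le d$, we have $m=h^{-d}\ge4n$ and $\lambda\le1$. Lemma 2.1 gives $\log(1+\chi^2)\le16n^2h^{4s+d}\le16/C_0$. Take $C_0$ large and apply the argument of (2.1) to the volumes $1$ and $1-\delta$. □

### A.4 Proof of the expansion of the scan estimator

*Proof of Lemma 3.2.* Constants $C_*$ may also depend on $(\gamma,k)$. Write $v=|A|$, $p=p(\theta)$ and $q_\theta=q(\theta\mu)$. Let $u_i=|A\cap I_i|/\ell$, so that $\mathbb EN_i=\theta\mu u_i$. We write $i\in W_j$ for $j\le i<j+L$. At most $2/\ell$ windows meet $[0,1]$. The other windows contribute nothing to any sum below.

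*Step 1: false holes.* The function $q$ is decreasing, and $|q'|\le q$. Chernoff's bound gives, for $\vartheta\ge1$,

$$q(\vartheta\mu)\le\bar q:=e^{-\kappa\mu}=n^{-(2\alpha-1)/k}.$$

As a polynomial in $q(\vartheta\mu)$, the function $p(\vartheta)$ vanishes to order $k+1$ at zero. Therefore

$$p(\vartheta)\le C_*\bar q^{\,k+1},\qquad |p'(\vartheta)|\le C_*\mu\bar q^{\,k+1},\qquad \mu\bar q^{\,k+1}=o(n^{1-2\alpha}).\tag{A.1}$$

*Step 2: a representation of one window.* The total variation distance between $\operatorname{Binomial}(n,\pi)$ and $\operatorname{Poisson}(n\pi)$ is at most $\pi$ (Barbour and Hall, 1984). Apply this to the total count in $W_j$. The vector $(N_i)_{i\in W_j}$ is then within distance $BL\ell$ of a vector of independent Poisson variables with the same means.

In that Poisson model, we may write $Z_i=\max(Y_i,Y_i')$. Here all the variables are independent, $Y_i'$ is Bernoulli with mean $q_\theta$, and $Y_i$ is Bernoulli with mean

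$$y_i=\frac{q(\theta\mu u_i)-q_\theta}{1-q_\theta}\in[0,1].$$

If $u_i\le1/2$, Markov's inequality gives $1-y_i\le2Bu_i/\gamma$. If $u_i\ge1/2$, then $y_i\le2B\mu\,q(\mu/2)(1-u_i)\le1-u_i$ for large $n$, because $\gamma\le1/4$ makes $q(\mu/2)$ exponentially small in $\mu$. In both cases,

$$\mathbb E|Y_i-(1-u_i)|=y_iu_i+(1-y_i)(1-u_i)\le\frac{4B}\gamma u_i(1-u_i).$$

Put $T_j=\sum_{i\in W_j}Y_i$ and $e_j=\sum_{i\in W_j}u_i(1-u_i)$. The last display and Lemma 1.1 give

$$\mathbb E|T_j-x_j|\le\frac{4B}\gamma e_j,\qquad \frac\ell L\sum_je_j=\ell\sum_iu_i(1-u_i)\le C\ell^\alpha.\tag{A.2}$$

Let $t_j=\mathbb P(0<T_j<L)$. Then

$$t_j\le\mathbb E[T_j(L-T_j)]\le x_j(L-x_j)+L\,\mathbb E|T_j-x_j|.$$

The windows form $L$ partitions of the line. Applying Lemma 1.1 to each of them and using (A.2), we obtain

$$\sum_jt_j\le C_*\ell^{\alpha-1}.\tag{A.3}$$

*Step 3: the mean.* In the Poisson model, the quantity

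$$\mathbb E[G(S_j)\mid Y]-G(T_j)-p\,(L-T_j)$$

is zero when $T_j=0$, by the definition of $p$. It is also zero when $T_j=L$. Otherwise its absolute value is at most $C_*\bar q$. By (A.2) and the Lipschitz property of $G$, it follows that in the original model

$$\Big|\mathbb E[L-G(S_j)]-(1-p)(L-x_j)-\big(x_j-G(x_j)\big)\Big|\le C\gamma^{-2}e_j+C_*(\bar q\,t_j+\ell).$$

Multiply by $\ell/L$ and sum over $j$. Since $(\ell/L)\sum_j(L-x_j)=v$, (A.2) and (A.3) yield

$$|\mathbb EV_n-(1-p)v-D|\le C\gamma^{-2}\ell^\alpha+o(\ell^\alpha).\tag{A.4}$$

*Step 4: the variance.* Consider two independent copies of $G(S_j)$ in the Poisson model. They are equal unless one of the following occurs:

- one copy has $0<T_j<L$;
- one copy has $T_j=0$ and the other has $T_j=L$;
- one copy has $\sum_{i\in W_j}Y_i'>k$.

By independence, $\mathbb P(T_j=0)\,\mathbb P(T_j=L)\le y_j(1-y_{j+1})\le t_j$. Returning to the original model, we get

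$$\operatorname{Var}G(S_j)\le C_*(t_j+\bar q^{\,k+1}+\ell).$$

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983): non-increasing functions of disjoint groups of counts have non-positive covariance. This applies to $G(S_j)$ and $G(S_{j'})$ when $|j-j'|\ge L$. Hence

$$\operatorname{Var}V_n\le\frac{2\ell^2}L\sum_j\operatorname{Var}G(S_j)\le C_*\big(\ell^{1+\alpha}+\ell\bar q^{\,k+1}+\ell^2\big)=o(\ell^{2\alpha}).\tag{A.5}$$

The last step uses $\alpha<1$, and (A.1) in the form $\ell\bar q^{\,k+1}=o(n^{-2\alpha})$.

*Step 5: the pilot.* Let $\hat p=p(\max(U_n,1))$. Lemma 1.2 gives $\|U_n-\theta\|_2\le Cn^{-1/2}$. By (A.1) and $\alpha>1/2$,

$$\|\hat p-p\|_2=o(n^{1/2-2\alpha})=o(\ell^\alpha).$$

Finally,

$$\hat v_n-v-D=\frac{V_n-(1-p)v-D+(\hat p-p)v+\hat pD}{1-\hat p}.$$

Here $\hat p\le C_*\bar q\to0$, and $D\le C_*\ell^\alpha$ by Lemma 3.1. The result follows from (A.4) and (A.5). □

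## B An isoperimetric argument

We use the rearrangement proof of the fractional isoperimetric inequality (Almgren and Lieb, 1989), applied to truncated kernels. For $\tau>0$, define

$$\Lambda_\tau(t)=\Lambda_0(\max(|t|,\tau)),\qquad \mathcal I_\tau(E,E')=\int_E\int_{E'}\Lambda_\tau(x-y)\,dy\,dx .$$

The kernel $\Lambda_\tau$ is integrable, even and non-increasing in $|t|$. By Riesz's rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7), an interval maximizes $\mathcal I_\tau(E,E)$ among sets of a given finite measure. Consequently,

$$\mathcal I_\tau(E,E^c)\ge\phi_\tau(|E|),\qquad \phi_\tau(x):=\int\min(|t|,x)\Lambda_\tau(t)\,dt\ge x^{1-\alpha}-\tau^{1-\alpha}.\tag{B.1}$$

The last inequality holds because the integral equals $x^{1-\alpha}$ for the kernel $\Lambda_0$, and $\int_{|t|<\tau}|t|\Lambda_0(t)\,dt=\alpha\tau^{1-\alpha}$. The function $\phi_\tau$ is concave and vanishes at zero.

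*Proof of Lemma 3.1.* Let $w=L\ell$ be the window length. Put $E_j=W_j\setminus A$ and $\mathcal J=\{j:|E_j|\le H\}$. By the definition of $G$,

$$D\le\frac1L\sum_{j\in\mathcal J}|E_j| .$$

*Step 1: the perimeter available at short range.* Let

$$P_w=\int_A\int_{A^c}\Lambda_0(x-y)1\{|x-y|<w\}\,dy\,dx .$$

For $w<1$ and $\tau=\sqrt w$, we have the pointwise inequality

$$\Lambda_0(t)\ge\Lambda_\tau(t)+(1-w^{(1+\alpha)/2})\Lambda_0(t)1\{|t|<w\}.$$

Integrate it over $A\times A^c$, and use (B.1) and $\operatorname{Per}(A)\le R^2$. This gives

$$P_w\le\operatorname{Per}(A)-|A|^{1-\alpha}+o(1).\tag{B.2}$$

*Step 2: isoperimetry in each window.* For $j\in\mathcal J$, concavity and (B.1) give

$$\mathcal I_\ell(E_j,E_j^c)\ge|E_j|\frac{\phi_\ell(H)}H\ge|E_j|\,H^{-\alpha}(1-k^{\alpha-1}),$$

since $\ell/H\le1/k$. Now $E_j^c=(W_j\cap A)\cup W_j^c$. Two points share at most $L$ windows, and they share none if their distance is at least $w$. Thus $L^{-1}\sum_j\mathcal I_\ell(E_j,W_j\cap A)\le P_w$, and

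$$(1-k^{\alpha-1})H^{-\alpha}D\le P_w+\frac1L\sum_{j\in\mathcal J}\mathcal I_\ell(E_j,W_j^c).\tag{B.3}$$

*Step 3: interactions across window boundaries.* Let $E^*=\bigcup_{j\in\mathcal J}E_j$. At most $\min(L,1+|t|/\ell)$ windows contain $x$ but not $x+t$. The last term of (B.3) is therefore at most

$$|E^*|\int\min\Big(1,\frac{|t|+\ell}w\Big)\Lambda_\ell(t)\,dt\le Cw^{-\alpha}|E^*| .$$

Since $k\ge5$, we have $w\ge4H$. So every $x\in E_j$ with $j\in\mathcal J$ is an endpoint of a subinterval of $W_j$ of length $2H$. At least half of that subinterval lies in $A$, which gives

$$\int_A\Lambda_0(x-y)\,dy\ge H\Lambda_0(2H)=cH^{-\alpha}.$$

Integrating over $E^*\subset A^c$, we obtain $|E^*|\le CH^\alpha\operatorname{Per}(A)$. The last term of (B.3) is thus at most $C(H/w)^\alpha\le Ck^{-\alpha}\le Ck^{\alpha-1}$, where we used $\alpha>1/2$. Substituting this bound and (B.2) into (B.3) and dividing by $1-k^{\alpha-1}$ proves the lemma. □
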